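# Optimal Exponents for the Hardness of Prototype and Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Sebban [NS00] studied the problem of finding a smallest subsample whose simplest consistent concepts remain valid on the whole learning sample. Over $n$ Boolean variables, keeping every example achieves ratio $2^n$. Their strongest theorem excludes ratio $2^{n^{\gamma}\log\log n}$, for an unspecified $\gamma>0$, unless NP has subexponential algorithms. For DNF formulas, we exclude $2^{(1-\epsilon)n}$ assuming only $P\ne NP$, and $2^n/\mathrm{poly}(n)$ under their hypothesis. We also obtain the optimal exponent for decision lists, clauses and linear separators, and show that it depends on the concept class. Finally, we prove that feature selection on noisy samples is NP-hard to approximate within $(1-\epsilon)n$.

## 1 Introduction

A learning algorithm rarely needs all the data it is given. One may discard examples, which is prototype selection (PS), or variables, which is feature selection (FS). Discarding nothing is always allowed, so the first question is whether an efficient algorithm can guarantee substantially more.

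Nock and Sebban [NS00] addressed this question for several notions of relevance, following Blum and Langley [BL97]. Their strongest statement concerns Min-PS, in which the smallest concepts consistent with the selected examples must be consistent with all examples. Their Theorem 8 says that, unless NP has subexponential algorithms, Min-PS is not approximable within $2^{n^\gamma\log\log n}$ for some $\gamma>0$. It is stated alike for five classes: clauses, linear separators, decision trees, decision lists and DNF formulas. The distance to the trivial ratio $2^n$ was left undetermined.

We know of no later improvement for this problem. The hardness of nearest neighbor condensing [GKN14] concerns a different learner. Min-PS is closer to teaching [GK95], in particular to teaching a learner with preferences [GRSZ17]. When the concepts are listed explicitly, teaching is a covering problem with a logarithmic approximation. In Min-PS they are implicit.

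We prove the following bounds, where $\epsilon>0$ is arbitrary.

| Class | Ratio excluded | Hypothesis | Ratio achieved |
|---|---|---|---|
| DNF | $2^{(1-\epsilon)n}$ | $P\ne NP$ | $O(2^n\sqrt{(\log n)/n})$ |
| DNF | $2^n/n^{c}$, for some $c$ | $NP\not\subset SUBEXP$ | same |
| DNF | $o(2^n/n)$ | ETH | same |
| Decision lists | $2^{(1-\epsilon)n}$ | $NP\not\subset QP$ | $2^n$ |
| Decision trees | $2^{o(n)}$ | ETH | $O(2^{n/2}\sqrt{\log n})$ |
| Clauses, linear separators | $2^{o(n)}$ | ETH | $O(2^{\epsilon n})$ |

The first three lines form our main result, Theorem 3. Let $\theta$ be the infimum of the exponents for which ratio $2^{\theta n}$ is achievable. Under the hypotheses shown, $\theta=1$ for DNF formulas and decision lists, and $\theta=0$ for clauses and linear separators. For decision trees we only show $\theta\le 1/2$. For feature selection with respect to a concept class, we replace the ratio $n^\delta$ of [NS00, Theorem 12] by $(1-\epsilon)n$, and weaken its hypothesis to $P\neq NP$.

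Our reductions do not take powers of a covering instance, as those of [NS00] do. They append one very large block of examples to a small sample. Depending on the answer to an NP-hard question, the block is either redundant or indispensable. To let it fill almost all the dimensions, we encode vertices by subsets of few variables, an idea from truth-table DNF minimization [AHM+08, Fel09]. For decision lists we also use the method of random restrictions [FSS84].

After a preliminary section, Section 3 proves the lower bounds for PS and Section 4 the upper bounds. Section 5 treats FS.

## 2 Preliminary

A sample $LS$ is a set of examples, each made of an observation in $\{0,1\}^n$ and a class, positive (1) or negative (0). We identify an observation with its set of variables equal to 1. In instances of Min-PS, observations are distinct, both classes occur, and some concept of the class under study is consistent with $LS$.

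As in [NS00], the *size* of a concept is its number of occurrences of variables. This counts the nonzero weights of a linear separator and the internal nodes of a tree. A decision list is a sequence of rules "if monomial then class", ending with a default rule whose monomial is empty. Let $s(LS)$ be the least size of a concept consistent with $LS$, and $\mathcal C_{opt}(LS)$ the set of consistent concepts of that size.

> **Name:** Min-PS.
> **Instance:** a sample $LS$ over $n$ variables.
> **Solution:** $LS'\subseteq LS$ with $\mathcal C_{opt}(LS')\subseteq\mathcal C_{opt}(LS)$.
> **Measure:** $|LS'|$.

We write $\mathrm{opt}$ for the optimum, so that $1\le \mathrm{opt}\le |LS|\le 2^n$. Approximation algorithms are deterministic and run in time polynomial in $n|LS|$.

A *rival* is a concept of size at most $s(LS)$ which errs on some example of $LS$.

**Lemma 1.** *For $LS'\subseteq LS$, the following are equivalent:*

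*(a) $LS'$ is a solution;*

*(b) every rival errs on $LS'$;*

*(c) every concept of $\mathcal C_{opt}(LS')$ is consistent with $LS$.*

*In particular, $M$ rivals with pairwise disjoint sets of errors force $\mathrm{opt}\ge M$.*

*Proof.* We always have $s(LS')\le s(LS)$. Under (a) equality holds, so a rival consistent with $LS'$ would lie in $\mathcal C_{opt}(LS')\setminus\mathcal C_{opt}(LS)$. This gives (b). Under (b), a concept of $\mathcal C_{opt}(LS')$ has size at most $s(LS)$ and is not a rival, which gives (c). Under (c), such a concept is consistent with $LS$ and has size at most $s(LS)$, which gives (a). □

We use four hypotheses, of increasing strength. Here $N$ is the number of clauses of a 3-SAT instance.

- $P\ne NP$.
- $NP\not\subset QP$: 3-SAT is not solvable in time $2^{\mathrm{polylog}(N)}$.
- $NP\not\subset SUBEXP$: for some $\delta>0$, it is not solvable in time $2^{O(N^\delta)}$. This is the weakest reading of the hypothesis of [NS00, Theorem 8].
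- ETH: for some $\delta>0$, it is not solvable in time $O(2^{\delta N})$ [IPZ01].

Let $\tau(G)$ be the least size of a vertex cover of a graph or hypergraph $G$. The next theorem is needed only for decision lists.

**Theorem 1.** [SS11] *For every fixed $r\ge 6$, it is NP-hard to estimate $\tau(G)$ within a factor $r/2-1$ on $r$-uniform $r$-partite hypergraphs given with their partition.*

We also use the greedy set cover algorithm, whose ratio is $1+\ln M$ for a universe of $M$ elements [Joh74].

We rely on no theorem of [NS00], because the amplification there has a gap. The proof of its Lemma 1 asserts that the covering number of the $d$-th power of a set system is the $d$-th power of its covering number. The three 2-subsets of a 3-set have covering number 2, yet the three products $c\times c$ cover the square. Its Lemma 2, on which Theorem 8 rests, is stated without proof.

## 3 The Hardness of Selecting Prototypes

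We begin with a basic reduction, valid for all five classes. It uses only two facts: size is at least the number of distinct variables, and a disjunction of $m$ variables has a representation of size $m$.

**Theorem 2.** *For each of the five classes:*

1. *unless $P=NP$, Min-PS is not approximable within $|LS|^{1-\epsilon}$ for any $\epsilon\in(0,1)$;*
2. *under ETH, Min-PS is not approximable within any ratio $2^{o(n)}$.*

*Proof.* The usual reduction turns a 3-SAT instance with $N$ clauses into the question whether $\tau(G)\le\kappa$, where $G$ has $O(N)$ vertices and edges and $\kappa=O(N)$. Fix $k\ge1$. Let $G'$ be $G$ together with $k$ new disjoint edges, and put $m=\kappa+k+1$.

The variables are the vertices of $G'$ and $2m$ further variables, split into pairs $P_1,\dots,P_m$. The sample $LS_0$ has the negative example $\emptyset$ and the positive examples $e\cup P_j$, for all edges $e$ of $G'$ and all $j\le m$. Fix an edge $e_0$. We obtain $LS$ by adding the $2^k$ positive examples $e_0\cup y$, where $y$ consists of one variable from each of $P_1,\dots,P_k$. Thus $n=O(N+k)$ and $|LS_0|=O((N+k)^2)$.

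The variables of a concept consistent with $LS_0$ meet every $e\cup P_j$. Hence they include a vertex cover of $G'$, or they meet all $m$ pairs.

Suppose $\tau(G)\le\kappa$. The disjunction of a minimum cover of $G'$ is consistent and has size $\tau(G')<m$. The variables of any concept of $\mathcal C_{opt}(LS_0)$ therefore form exactly a minimum cover. Such a concept treats $e_0\cup y$ like $e_0\cup P_1$, so it is consistent with $LS$. By Lemma 1, $\mathrm{opt}\le|LS_0|$.

Suppose $\tau(G)>\kappa$. Then $s(LS)\ge m$. Given $y$, take one variable outside $y$ from each of the $m$ pairs. Their disjunction is a rival whose only error is $e_0\cup y$. Hence $\mathrm{opt}\ge2^k$.

For part 1, take $k=\lceil(3/\epsilon)\log_2N\rceil$. The reduction is polynomial, and $|LS|^{1-\epsilon}|LS_0|<2^k$ for large $N$. For part 2, take $k=\lceil\delta N\rceil$. Then $2^{o(n)}|LS_0|<2^k$ for large $N$, so 3-SAT is decided in time $2^{O(\delta N)}$. The constant in the exponent is independent of $\delta$, and $\delta>0$ is arbitrary. □

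Taking $k$ logarithmic, polylogarithmic, or a small power of $N$ in this proof also establishes the statements of Theorems 5 to 8 of [NS00].

This reduction spends a variable on each vertex, and several on each dimension of the block. For DNF formulas we now remove both costs, by encoding the graph and the block on the same $k$ variables.

Let $\varphi$ be a 3-SAT instance with $N$ clauses. Add one new variable $w$, unnegated, to every clause. Build a graph $G$ as follows. For each variable there is an edge joining its two literals. For each clause there is a 4-clique, whose vertices are joined to the four respective literals.

A cover needs one vertex of each literal edge and three vertices of each clique. In a cover of exactly this size, the chosen literals form an assignment satisfying the enlarged formula. Conversely, every satisfying assignment extends to such a cover. Since setting $w=1$ satisfies the enlarged formula, these are the minimum covers, and

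$$\varphi\text{ is satisfiable}\iff\text{some minimum cover of }G\text{ omits the vertex }w.\tag{1}$$

The graph has $O(N)$ edges. It is properly colored with six colors: one for unnegated literals, one for negated literals, and one for each position in a clique. Each color has at most $3N+1$ vertices.

Choose a multiple $k$ of 6 and an integer $t\ge1$ such that

$$\binom{k/6}{t}\ge3N+1.\tag{2}$$

We use the variables $x_1,\dots,x_k$ and the *tags* $g,a_0,a_1,b_0,b_1,c_0,\dots,c_t$. Thus $n=k+t+6$. Split the $x_i$ into six equal groups, one per color. Give each vertex $v\neq w$ its own $t$-subset $A_v$ of the group of its color, and define the terms

$$T_v=g\wedge\bigwedge_{x\in A_v}x\quad(v\ne w),\qquad T_w=c_0\wedge\dots\wedge c_t.$$

For an edge $e=\{u,v\}$ of $G$, let $p_e$ be the observation whose ones are the variables of $T_u$ and $T_v$.

Extend $G$ to a graph $H$ by adding an isolated edge for each $i\le k$ and $\sigma\in\{0,1\}$. Its two endpoints receive the terms

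$$a_\sigma\wedge[x_i=\sigma]\qquad\text{and}\qquad b_\sigma\wedge[x_i=\sigma],$$

where $[x_i=\sigma]$ is the corresponding literal. The observation $p_e$ of this edge has $a_\sigma=b_\sigma=1$, all other tags 0, $x_i=\sigma$, and $x_j=1-\sigma$ for $j\ne i$.

For each edge $e=\{u,v\}$ of $H$, the sample $LS_0$ contains:

- the positive example $p_e$;
- for each variable $\alpha$ of $T_u$ and each variable $\beta$ of $T_v$, the negative example obtained from $p_e$ by flipping the variables in $\{\alpha,\beta\}$ (a single variable if $\alpha=\beta$).

Finally, $LS$ consists of $LS_0$ and a block $B$ of $2^k$ positive examples. They have $a_0=a_1=c_0=\dots=c_t=1$ and $g=b_0=b_1=0$, while $x$ ranges over $\{0,1\}^k$. The construction takes time $2^k\,\mathrm{poly}(N,k)$.

**Lemma 2.** *For DNF formulas, $\mathrm{opt}=O(Nt^2+k)$ if $\varphi$ is unsatisfiable, and $\mathrm{opt}\ge2^k$ if $\varphi$ is satisfiable.*

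*Proof.* We first check the following property.

**(P)** The observation $p_e$ satisfies $T_v$ iff $v\in e$, and no negative example satisfies any $T_v$.

The two terms of $e$ hold at $p_e$, and every prescribed flip falsifies both. It remains to consider the other terms.

Let $e$ be an edge of $G$. Its endpoints have different colors, so within each group the ones of $p_e$ form either the empty set or the set $A_v$ of an endpoint. Also $c_0=0$ unless $w\in e$. Hence all other terms of $G$ fail at $p_e$. They still fail after the flips, since they are monotone and only ones are flipped. The terms of isolated edges fail because their tags stay 0.

Now let $e$ be the isolated edge of $(i,\sigma)$. Every other term is falsified by a tag other than $a_\sigma,b_\sigma$, or by some $x_j$ with $j\neq i$. These variables are never flipped. This proves (P). The examples of $B$ satisfy $T_w$, so (P) also shows that no observation receives both classes.

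For a vertex cover $W$ of $H$, let $D_W=\bigvee_{v\in W}T_v$. By (P), it is consistent with $LS_0$. We claim that

$$\mathcal C_{opt}(LS_0)=\{D_W: W\text{ is a minimum cover of }H\}.\tag{3}$$

Let $D$ be consistent with $LS_0$, and let $T$ be a term of $D$ accepting some $p_e$, with $e=\{u,v\}$. If $T$ omitted a variable $\alpha$ of $T_u$ and a variable $\beta$ of $T_v$, it would accept the corresponding negative example. So $T$ mentions all the variables of one of them, say $T_u$. The signs agree, because both terms hold at $p_e$. Assign $u$ to $T$. By (P), every edge $e'$ such that $T$ accepts $p_{e'}$ contains $u$.

Assigning one vertex to each such term thus gives a cover $W$, and

$$\mathrm{size}(D)\ \ge\ \sum_{v\in W}\mathrm{size}(T_v)\ \ge\ (t+1)\tau(G)+4k.$$

Equality holds throughout exactly when $D=D_W$ and $W$ is minimum. This proves (3).

If $\varphi$ is unsatisfiable, (1) and (3) show that every concept of $\mathcal C_{opt}(LS_0)$ contains $T_w$, and so accepts $B$. By Lemma 1, $\mathrm{opt}\le|LS_0|=O(Nt^2+k)$.

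If $\varphi$ is satisfiable, fix $y\in\{0,1\}^k$ and a minimum cover of $G$ omitting $w$. Extend it to a minimum cover $W$ of $H$: on the edge of $(i,\sigma)$, take the endpoint tagged $a_\sigma$ if $\sigma\ne y_i$, and the endpoint tagged $b_\sigma$ otherwise. Then $D_W$ has size $s(LS_0)\le s(LS)$. On $B$ it computes $\bigvee_i[x_i\ne y_i]$. It is therefore a rival whose only error is the example of $B$ with $x=y$. Lemma 1 gives $\mathrm{opt}\ge2^k$. □

Three choices of $k$ and $t$ give the main theorem.

**Theorem 3.** *For DNF formulas:*

1. *unless $P=NP$, Min-PS is not approximable within $2^{(1-\epsilon)n}$ for any $\epsilon\in(0,1)$;*
2. *unless $NP\subset SUBEXP$, there is a constant $c$ such that Min-PS is not approximable within $2^n/n^c$;*
3. *under ETH, Min-PS is not approximable within any ratio $o(2^n/n)$.*

*Proof.* By Lemma 2, an algorithm with ratio $\rho(n)$ decides $\varphi$ for large $N$, provided that

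$$\rho(n)\,(Nt^2+k)=o(2^k).\tag{4}$$

The total time is $2^{O(k)}\mathrm{poly}(N)$.

1. Take $t=\lceil\log_2(3N+1)\rceil$ and $k=6\lceil2t/\epsilon\rceil$. Condition (2) follows from $\binom{2t}{t}\ge2^t$. Since $\epsilon k\ge12t$, we have $\rho(n)\le2^{k+6-11t}$, which gives (4). The time is polynomial.
2. Let $\delta\in(0,1)$ be as in the hypothesis. Take $k=6\lceil N^\delta\rceil$ and $t=\lceil2/\delta\rceil$, so that (2) holds for large $N$. Then $n=k+O(1)$ and $Nt^2+k=O(n^{1/\delta})$. Thus (4) holds with $c=1+1/\delta$, and the time is $2^{O(N^\delta)}$.
3. For any fixed $\delta>0$, take $k=6\lceil\delta N\rceil$ and $t=2$. Again (2) holds for large $N$. Now $n=k+8$ and $Nt^2+k=O(n)$, which gives (4). The time is $2^{O(\delta N)}$, with a constant in the exponent independent of $\delta$. □

In the satisfiable instances of part 3, every solution contains at least a fraction $1/256$ of the whole cube.

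We turn to decision lists. A list can shorten its later rules by first disposing of negative examples, so the exact description (3) is no longer available. We proceed in two steps. The first locates the size of an optimal list up to a factor 2. The second is an amplification lemma, which turns even a very weak algorithm for Min-PS into a constant-factor estimate of that size.

Fix $r$, and let $G$ be an $r$-uniform $r$-partite hypergraph with $N$ vertices and at least one edge. Name its vertices by distinct strings of length $t=\lceil\log_2N\rceil$. Take variables $x_{c,j,b}$ for $c\le r$, $j\le t$ and $b\in\{0,1\}$. For a vertex $v$ of part $c$, and for an edge $e$, put

$$A_v=\{x_{c,j,v_j}:j\le t\},\qquad A_e=\bigcup_{v\in e}A_v.$$

Then $A_v\subseteq A_e$ iff $v\in e$. Call a set of variables *clean* if it contains no $A_v$.

Make $q=64t$ disjoint copies of these variables, which gives $d=2rtq$ variables in all. An observation is a tuple $(S_1,\dots,S_q)$. The sample $L_G$ contains it as a negative example if every $S_i$ is clean, and as a positive example if some $S_i$ contains some $A_e$.

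**Lemma 3.** *For decision lists and large $N$,*

$$\frac{d\,\tau(G)}{4r}\le s(L_G)\le\frac{d\,\tau(G)}{2r}.$$

*Proof.* Write $\tau=\tau(G)$, and note that $d/(2r)=qt$. For the upper bound, use the rules "if $A_v\subseteq S_i$ then 1", for all $i$ and all $v$ in a minimum cover, followed by default 0.

Suppose a consistent list has size less than $qt\tau/2$. For each rule and each copy $i$, consider the unnegated variables of the rule in that copy. If they contain some $A_v$, put one such $v$ in a set $W_i$. The size of the list is at least $t\sum_i|W_i|$. So more than $q/2$ copies have $|W_i|<\tau$. Call them *open*, and choose for each of them an edge $e_i$ disjoint from $W_i$.

Consider three clean sets: the empty set, the set of all variables with $j\ne1$, and the set of all variables with $j\ne2$. Every literal is false on at least one of them. Independently for each copy, leave it free with probability $1/2$, and otherwise fix it to one of these three sets, chosen uniformly.

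A rule mentioning at least $q/8$ copies escapes being falsified with probability at most $(5/6)^{8t}\le N^{-2}$. There are at most $qtN$ such rules. By Chebyshev's inequality, at least $q/8$ open copies are free with probability $1-O(1/q)$. For large $N$ we can therefore fix a restriction which falsifies all these rules and leaves at least $q/8$ open copies free.

Let $R$ be the first rule, possibly the default, that is satisfied by some negative example $S$ agreeing with the restriction. Then $R$ classifies $S$, so its class is 0. It mentions fewer than $q/8$ copies, so it ignores some free open copy $i$.

Replace $S_i$ by $A_{e_i}$. The new example is positive and still satisfies $R$, so it satisfies an earlier rule $R'$. Let $U\subseteq A_{e_i}$ be the set of unnegated variables of $R'$ in copy $i$. This set is clean, since otherwise $W_i$ would contain a vertex of $e_i$. Replacing $S_i$ by $U$ therefore gives a negative example which agrees with the restriction and satisfies $R'$. This contradicts the choice of $R$. □

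**Lemma 4.** *Suppose Min-PS for decision lists is approximable within $2^{(1-\epsilon)n}$, and let $K=\lceil3/\epsilon\rceil$. Given a sample $L$ over $d$ variables, with $d$ large, one can compute in time $2^{O(d)}$ an integer $J$ such that*

$$Jd\le s(L)\le(J+1)(K+1)d.$$

*Proof.* Let $M\subseteq L$ contain all the negative examples, and let $E\subseteq L\setminus M$ be nonempty. Put $\Delta=s(M\cup E)-s(M)$ and $h=Kd$. We first build a test distinguishing $\Delta\le d$ from $\Delta>h$.

Take $2h$ new variables, and let $Y$ be the family of their $h$-subsets. The sample $LS$ consists of $M$, with the new variables set to 0, and of the positive examples $e\cup y$ for $e\in E$ and $y\in Y$. For $Y'\subseteq Y$, let $LS[Y']$ be the subsample in which $y$ is restricted to $Y'$.

Let $F$ be a list consistent with $LS[Y']$, and let $W$ be the set of new variables it mentions. Setting these to 0 removes at least $|W|$ occurrences and leaves a list consistent with $M$. If $W$ is disjoint from some $y\in Y'$, this list also accepts $E$. Hence

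$$\mathrm{size}(F)\ge s(M)+|W|,\tag{5}$$

$$\mathrm{size}(F)\ge s(M\cup E)+|W|\quad\text{if $W$ misses some }y\in Y'.\tag{6}$$

Suppose $\Delta\le d$. Split the new variables into $2d$ groups of size $K$, and let $Y'$ consist of the unions of $d$ groups. An optimal list for $LS[Y']$ has size at most $s(M\cup E)$. By (5) it has $|W|\le d$, so $W$ misses a member of $Y'$. By (6), $W$ is empty, and the list is consistent with all of $LS$. Thus $\mathrm{opt}\le|LS[Y']|\le8^d$. For large $d$, the algorithm returns at most

$$8^d\,2^{(1-\epsilon)(d+2h)}\le\frac{4^h}{4^d}<\frac{4^h}{2h+1}\le|Y|$$

examples.

Suppose $\Delta>h$. Any $W$ with $|W|\le h$ misses a member of $Y$, so (5) and (6) give $s(LS)>s(M)+h$. For $y\in Y$, take the $h$ rules "if $z$ then 1", one for each new variable $z\notin y$, followed by an optimal list for $M$. This list has size less than $s(LS)$, so it must err and is a rival. All its errors have the form $e\cup y$. Lemma 1 gives $\mathrm{opt}\ge|Y|$.

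The test answers *large* if the algorithm returns at least $|Y|$ examples, and *small* otherwise. The answer *large* implies $\Delta>d$, and the answer *small* implies $\Delta\le h$.

Now start with $M$ equal to the set of negative examples, so that $s(M)=0$, and with $E$ empty. Insert the positive examples in $E$ one at a time, and run the test after each insertion. Whenever it answers *large*, move all of $E$ into $M$. Let $J$ be the number of moves.

One more example raises $s$ by at most $d$, since a rule accepting only that example can be put first. Each move therefore raises $s(M)$ by more than $d$ and by at most $h+d$. The examples left in $E$ at the end add at most $h$. Summing gives the claimed bounds. There are at most $2^d$ tests, each taking time $2^{O(d)}$. □

**Theorem 4.** *Unless $NP\subset QP$, Min-PS for decision lists is not approximable within $2^{(1-\epsilon)n}$ for any $\epsilon\in(0,1)$.*

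*Proof.* Suppose it is. Take $K$ as in Lemma 4 and $r=8K+12$. Apply Lemma 4 to $L_G$, which takes time $2^{O(\log^2N)}$. By Lemma 3,

$$2rJ\le\tau(G)\le4r(K+1)(J+1).$$

If $J=0$, then $\tau(G)$ is bounded by a constant and is found by exhaustive search. Otherwise $2rJ$ estimates $\tau(G)$ within a factor $4(K+1)<r/2-1$. By Theorem 1, $NP\subset QP$. □

## 4 The Limits of Hardness for Prototype Selection

Can Theorems 3 and 4 be extended to the other three classes? They cannot, and the polynomial loss in Theorem 3 is also necessary.

For linear separators we use a result of Maass and Turán [MT94]. It gives a deterministic polynomial-time learner which identifies any linear separator over at most $n$ Boolean variables from $\mathrm{poly}(n)$ counterexamples, and whose hypotheses are linear separators. We stop this learner when it exceeds its time or counterexample bound, or has no hypothesis to propose. At that point, no separator agrees with all the counterexamples it has received.

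**Theorem 5.** *Min-PS is approximable in polynomial time within:*

1. *$O(2^{\epsilon n})$ for clauses and for linear separators, for every fixed $\epsilon>0$;*
2. *$O(2^{n/2}\sqrt{\log n})$ for decision trees;*
3. *$O(2^n\sqrt{(\log n)/n})$ for DNF formulas.*

*Proof.* Return $LS$ if $|LS|\le2^{\epsilon n}$, taking $\epsilon=1/2$ in parts 2 and 3. Otherwise time $2^{O(n)}$ is polynomial. Write $s=s(LS)$. By Lemma 1 we must cover the rivals, where an example covers the rivals which err on it. Recall also that every solution $LS'$ has $s(LS')=s$.

*Clauses.* There are at most $4^n$ clauses. We list the rivals and cover them greedily, with ratio $O(n)$.

*Linear separators.* Compute $s$ by solving a linear program for each set of variables. For every set $W$ of $s$ variables and every $e\in LS$, start a copy of the learner on $W$. There are at most $4^n$ copies. Let $\bar e$ be $e$ with its class reversed, and start with $LS'$ empty.

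We proceed in rounds. Each running copy whose hypothesis is correct on its example $e$ receives the counterexample $\bar e$. The hypotheses of the other running copies are rivals, so the greedy algorithm covers them with $O(n)\cdot\mathrm{opt}$ examples. We add these to $LS'$, and give each of those copies one of them as a counterexample.

After $\mathrm{poly}(n)$ rounds all copies have stopped. Thus, for all $W$ and $e$, no separator on $W$ is consistent with $LS'\cup\{\bar e\}$. Every rival therefore errs on $LS'$, and the ratio is $\mathrm{poly}(n)$.

*Decision trees.* It suffices to consider trees which repeat no variable along a path. For $A\subseteq LS$ and a subcube $Q$, let $Z_A(Q,j)$ be the number of such trees of size $j$, over the free variables of $Q$, that are consistent with $A\cap Q$. For $j=0$ this is the number of consistent constants. For $j\ge1$,

$$Z_A(Q,j)=\sum_{x\text{ free in }Q}\ \sum_{j_0+j_1=j-1}Z_A(Q_{x=0},j_0)\,Z_A(Q_{x=1},j_1).$$

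All these numbers can be computed in time $2^{O(n)}$. They give $s$. They also give the number of rivals not covered by $A$, namely $\sum_{j\le s}(Z_A-Z_{LS})(\{0,1\}^n,j)$. So the greedy algorithm can be run without listing the rivals.

Prefix notation shows that there are at most $(n+2)^{2s+1}$ rivals, so the ratio is $O(s\log n)$. Moreover, any $m$ examples have a consistent tree of size less than $m$. Hence $\mathrm{opt}>s$, and the ratio is also at most $2^n/s$. The geometric mean of the two bounds is $O(2^{n/2}\sqrt{\log n})$.

*DNF formulas.* List the $2^{O(n)}$ formulas of size at most $n/\log n$. If one is consistent, all rivals have been listed, and the greedy algorithm has ratio $O(n)$. Otherwise return $LS$. Any $m$ examples have a consistent DNF of size at most $m^2$, with one term per positive example and, in each term, one literal per negative example. Hence $\mathrm{opt}\ge\sqrt s>\sqrt{n/\log n}$. □

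The other prototype problem of [NS00], Min-PS$_f$, turns out to be much easier. It asks for a smallest subsample in which every *informative* variable, meaning one with positive information gain for the impurity function $f$, remains informative.

**Theorem 6.** *If $f$ is strictly concave, Min-PS$_f$ is approximable within $O(\log n)$.*

*Proof.* Consider a sample with $a$ positive and $b$ negative examples, of which $a_1$ and $b_1$ have $v=1$. By strict concavity, $v$ is informative iff $a_1b\ne b_1a$. If $a$ and $b$ are positive and coprime, this holds whenever $v$ is not constant on the sample.

If no variable is informative, return the empty sample. Otherwise fix an example $e_0$. For each informative $v$, every solution contains an example differing from $e_0$ on $v$. The greedy algorithm finds at most $(1+\ln n)\,\mathrm{opt}$ examples with this property. Add $e_0$ and an example of the opposite class, and let $m$ be the resulting number of examples.

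If $|LS|<4m$, return $LS$. Otherwise some class has at least $2m$ examples. Add examples of that class until their number is a prime in $(m,2m]$, which exists by Bertrand's postulate. The two class counts are now coprime, so we have a solution of size at most $3m$. □

The entropy and the Gini criterion are strictly concave. For them, Theorems 3 and 4 of [NS00] are therefore false unless their complexity hypotheses fail.

## 5 The Hardness of Selecting Features

In the feature selection problem of [BL97, NS00], the sample need not be consistent with the concept class. We allow repeated examples, and count errors with multiplicity.

> **Name:** Min-FS.
> **Instance:** a sample $LS$ over $n$ variables, and a concept class $\mathcal C$.
> **Solution:** a set $V'$ of variables over which some concept of $\mathcal C$ with least error on $LS$ is described.
> **Measure:** $|V'|$.

The optimum is the quantity $r(LS,\mathcal C)$ of [BL97]. In [NS00] only the relevant variables of $V'$ are counted, which gives the same optimum. Nock and Sebban ask how close to the trivial ratio $n$ the hardness can be pushed. The next theorem answers this question.

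**Theorem 7.** *Let $\mathcal C$ be the class of clauses or that of monomials. For every $\epsilon\in(0,1)$, it is NP-hard to distinguish $r(LS,\mathcal C)=1$ from $r(LS,\mathcal C)>(1-\epsilon)n$.*

*Proof.* Reversing the classes exchanges clauses and monomials, so we treat clauses. Take a vertex cover instance $(G,\kappa)$ with $\nu$ vertices. The variables are the vertices, a variable $w$, and $z_1,\dots,z_m$, where $m=\lceil(\nu+1)/\epsilon\rceil$. Thus $m>(1-\epsilon)n$.

Each vertex $v$ gives one negative example $\{v\}$. The following examples each appear $\kappa+1$ times:

- the negative examples $\emptyset$ and $\{w\}$;
- the positive examples $\{w\}\cup e$ for all edges $e$, and $\{w,z_j\}$ for all $j\le m$.

A clause with at most $\kappa$ errors is correct on all the examples in this list. It therefore has no negated literal, omits $w$, and contains every $z_j$ together with a vertex cover. Its number of errors is then the size of that cover.

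If $\tau(G)\le\kappa$, such a clause exists. Every clause with least error then depends on all the $z_j$, and $r(LS,\mathcal C)\ge m$.

If $\tau(G)>\kappa$, no such clause exists. The clause $w$ makes exactly $\kappa+1$ errors, and both constants make more. Hence $r(LS,\mathcal C)=1$. □

Noise is essential here. On consistent samples the problem is a set cover instance with at most $n$ sets, which is approximable within $O(\sqrt n)$ [Nel07].

## References

[AHM+08] E. Allender, L. Hellerstein, P. McCabe, T. Pitassi, and M. Saks. Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table. *SIAM Journal on Computing*, 38(1):63–84, 2008.

[BL97] A. Blum and P. Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 97:245–271, 1997.

[Fel09] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *Journal of Computer and System Sciences*, 75(1):13–26, 2009.

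[FSS84] M. Furst, J. B. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17:13–27, 1984.

[GK95] S. Goldman and M. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.

[GKN14] L.-A. Gottlieb, A. Kontorovich, and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. arXiv:1404.3368, 2014.

[GRSZ17] Z. Gao, C. Ries, H. U. Simon, and S. Zilles. Preference-based teaching. *Journal of Machine Learning Research*, 18, 2017.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[Joh74] D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9:256–278, 1974.

[MT94] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1, pages 381–414. MIT Press, 1994.

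[Nel07] J. Nelson. A note on set cover inapproximability independent of universe size. ECCC TR07-105, Revision 1, 2007.

[NS00] R. Nock and M. Sebban. Sharper bounds for the hardness of prototype and feature selection. In *Proc. ALT 2000*, LNAI 1968, pages 224–238, 2000.

[SS11] S. Sachdeva and R. Saket. Nearly optimal NP-hardness of vertex cover on k-uniform k-partite hypergraphs. arXiv:1105.4175, 2011.
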